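# Matching Margin-$R$ Perceptrons in 0/1 Loss, to Any Fixed Accuracy, in Time $\exp\big(\tilde O(\sqrt{m\log(1/R)})\big)$

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much random search does it take to predict as well as the best perceptron on nonseparable data? In $m$ dimensions, exhaustive search takes time exponential in $m$. We show that an ensemble can be found much faster, with no assumption on the input distribution or the labels. For every fixed $\varepsilon>0$, our algorithm runs in time $\exp(\tilde O(\sqrt{m\log(1/R)}))$. Its test error exceeds that of the best perceptron by at most $\varepsilon$, where the perceptron is also charged for points within margin $R$ of its boundary. For Boolean features, a variant competes with all perceptrons, without any margin, in time $\exp(\tilde O(m^{2/3}))$. The best previous bound we know for that problem is $\exp(O(m/\log\log m))$. Both results extend to arbitrary functions of a fixed number of perceptrons. Time is counted in operations on real numbers, and the dependence on $\varepsilon$ is not explicit.**

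## I. Introduction

A perceptron labels a point according to the side of a hyperplane on which it falls. If some perceptron makes no mistakes, linear programming finds one. Otherwise, the natural goal is to predict nearly as well as the perceptron with the smallest 0/1 loss. When nothing is assumed about the inputs or the labels, this task is called *distribution-free agnostic learning*.

Li and Lin [1] approached the 0/1 loss by exact line searches along random directions, and obtained their best test errors on complex data by combining the results into ensembles. They also bounded the speed of the search. If a good unit weight vector is surrounded by a ball of radius $R$ of equally good ones, an epoch matches it with probability at least $v_mR^m/\sin^m\phi$. Here $v_m$ depends only on the dimension $m$, and $\phi\le\pi/2$ is the angle to the current vector. Without a good starting point, this guarantee needs about $R^{-m}$ epochs. Their work thus raises a question: can an ensemble built by random search avoid the exponent $m$?

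In this paper, we show that it can. For any fixed excess error, $\exp(\tilde O(\sqrt{m\log(1/R)}))$ random trials suffice to compete with every perceptron at margin $R$. This is $\exp(\tilde O(\sqrt m))$ for inverse-polynomial margins, and it remains subexponential for margins as small as $2^{-m^{0.99}}$. For $B$-bit integer features, $\exp(\tilde O(m^{2/3}B^{1/3}))$ trials suffice with no margin at all.

The search ignores the labels and produces soft regions of the input space. We want regions on which few points are much closer to the unknown hyperplane than is typical, because there a polynomial of degree $O(\sqrt m)$ imitates the perceptron. The central idea is a *round trip* along the unknown weight vector. A lucky sequence of random directions tilts the data along that vector and then tilts them back. On the way, any growth in the variance along the vector shows up in third moments, where a further lucky guess can detect it. We prove that a suitable round trip narrows the regions unless the projection on the weight vector is already nearly Gaussian.

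Section II fixes the notation and reviews earlier work. Section III develops the search and its convergence. Section IV derives the learning guarantees, and Section V concludes.

## II. Related Work

Examples $(\mathbf x,y)$ are drawn from an arbitrary distribution on $\mathbb R^m\times\{-1,1\}$, with $m\ge2$. A perceptron predicts $\operatorname{sign}\langle\mathbf w,\mathbf x\rangle$, where $\langle\mathbf w,\mathbf x\rangle=w_0+\sum_iw_ix_i$ and $\operatorname{sign}0=1$. It is *normalized* if $|\langle\mathbf w,\mathbf x\rangle|\le1$ on the support. A *$k$-network* $F$ is any Boolean function of the outputs of $k$ perceptrons. When these are normalized, its *margin error* is

$$E_R(F)=\Pr\big[F(\mathbf x)\ne y\ \text{ or }\ \min_i|\langle\mathbf w_i,\mathbf x\rangle|<R\big].$$

This is the 0/1 loss if no point lies inside a margin. That is the situation in [1], once the extended inputs are scaled to unit length.

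We count operations on real numbers, and allow exponentials, Gaussian and uniform draws, and symmetric eigendecompositions at polynomial cost. The notation $\tilde O$ hides powers of $\log m$.

If the output must itself be a perceptron, even weak agnostic learning is NP-hard [2], and exhaustive search is conditionally optimal in fixed dimension [3]. For general outputs, polynomial time is excluded under complexity assumptions [4], [5]. Table I lists the closest upper bounds.

TABLE I. DISTRIBUTION-FREE LEARNING AT FIXED ACCURACY

| source | comparison class | labels | log of time |
|---|---|---|---|
| exhaustive search | perceptrons | arbitrary | $O(m)$ |
| [6]; [7] | disjunctions | arbitrary | $\tilde O(\sqrt m)$; $\tilde O(m^{1/3})$ |
| [8] | Euclidean margin $R$ | arbitrary | $\tilde O(1/R)$ |
| [9] | $k$-networks, $k$ fixed | noiseless | $\tilde O(\sqrt m)$ |
| [10] | perceptrons, Boolean inputs | arbitrary | $O(m/\log\log m)$ |
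| Theorem 2 | $k$-networks, $k$ fixed, margin $R$ | arbitrary | $\tilde O(\sqrt{m\log(1/R)})$ |
| Theorem 3 | $k$-networks, $k$ fixed, Boolean inputs | arbitrary | $\tilde O(m^{2/3})$ |

The kernel method of [8] stops being subexponential at $R\approx m^{-1/2}$. The learner of [10] also handles intersections of a growing number of perceptrons, which ours does not.

Several of our tools are borrowed. Guessing a Gaussian vector that is slightly correlated with a hidden one is central to [9], and a related square-root saving appears in [11]. Reweighting by Gaussian observations is stochastic localization [12], [13]. Splitting on a quadratic form of large variance comes from robust estimation [14], and random contraction of moment tensors from tensor decomposition [15]. Determinant potentials are used for outlier removal in [16]. The final fit is the $L_1$ regression of [6]. To our knowledge, the round trip and its analysis are new.

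## III. Random Search with Shifted Directions

Throughout this section, $\mu$ is a known distribution with finite support in $\mathbb R^m$, and $\ell$ is an unknown affine function. We write $\nu(g)$ for the mean of $g$ under a distribution $\nu$.

### A. Messages and Their Cost

We describe a lucky run of the search as a *channel*. A channel draws $\mathbf x\sim\mu$ and emits a sequence $\omega$ of messages, whose law $P_{\mathbf x}$ may depend on both $\mathbf x$ and $\ell$. Let $P$ be the joint law. The actual search is a *sampler*, which knows only $\mu$ and emits messages with law $P_0$.

*Definition 1:* A channel is *admissible* for a sampler if

$$\frac{dP_{\mathbf x}}{dP_0}(\omega)=D_\ell(\omega)\,f_\omega(\mathbf x),$$

where the function $f_\omega\ge0$ can be computed from $\mu$ and $\omega$ alone. Its *cost* is $\mathbb E_{\mathbf x}\,\mathrm{KL}(P_{\mathbf x}\|P_0)$.

The posterior of $\mathbf x$ is then proportional to $\mu f_\omega$, and is known without $\ell$. Another admissible channel can therefore be applied to it, and the expected costs add by the chain rule. The expected posterior standard deviation of $\ell$ never increases in such a composition.

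The cost controls the number of trials, by the usual importance sampling argument [17].

*Lemma 1:* Let an admissible channel have cost at most $\Gamma$, and let $|p_\omega|\le1$ on the support of $\mu f_\omega$. Draw $N_0\ge\varepsilon^{-2}e^{(\Gamma+1)/\varepsilon}$ independent sequences $\omega_i$ from the sampler. The expected $L_1(\mu)$ distance from the function $\mathbf x\mapsto\mathbb E_{P_{\mathbf x}}p_\omega(\mathbf x)$ to the span of the $f_{\omega_i}p_{\omega_i}$ is at most $3\varepsilon$.

*Proof:* Put $\Lambda=dP_{\mathbf x}/dP_0$ and $\Lambda_0=e^{(\Gamma+1)/\varepsilon}$. The negative part of $\log\Lambda$ has $P$-mean at most 1, so $P[\Lambda>\Lambda_0]\le\varepsilon$. The average of $\Lambda p_\omega$ over the draws is unbiased and lies in the span. Terms with $\Lambda>\Lambda_0$ contribute at most $2\varepsilon$ to its expected error. The average of the remaining terms has variance at most $\Lambda_0/N_0\le\varepsilon^2$. ∎

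We use three kinds of messages. Each contributes one factor to $f_\omega$.

- A *report* is a finite-valued function of $\mathbf x$, determined by the earlier messages. Its factor is the indicator of the reported value. Its cost is the expectation of its *charge*, which is minus the logarithm of its probability under the sampler.
- A *hint* depends only on $\ell$, the earlier messages and fresh randomness. Its factor is 1. Coins that the sampler can toss itself are hints of cost zero. A *flag* is a binary hint. If a flag has $n\ge2$ opportunities, the sampler raises it with probability $1/n$ each time. It then costs $O(1)$ in total, plus $\log n$ whenever it is raised.
- For $\ell(\mathbf x)=\mathbf v\cdot\mathbf x$, a *direction with shift* $\alpha\ne0$ is $\mathbf d\sim\mathcal N(\beta\mathbf x+\alpha\mathbf v,\beta I)$, where $\beta=|\alpha|/\sqrt m$. The sampler draws $\mathbf d\sim\mathcal N(\mathbf 0,\beta I)$.

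Given $\mathbf x$, a direction costs

$$\frac{\|\beta\mathbf x+\alpha\mathbf v\|^2}{2\beta}\le|\alpha|\left(\frac{\|\mathbf x\|^2}{\sqrt m}+\sqrt m\,\|\mathbf v\|^2\right).\tag{1}$$

Up to a multiplier that does not involve $\mathbf x$, its likelihood ratio is

$$e^{\mathbf d\cdot\mathbf x-\beta\|\mathbf x\|^2/2}\cdot e^{-\alpha\ell(\mathbf x)}.\tag{2}$$

We include only the first factor in $f_\omega$, and call $\nu\propto\mu f_\omega$ the *state*. If the shifts so far sum to $s$, the state is the true posterior reweighted by $e^{s\ell}$. Hence **the channel is admissible whenever its shifts sum to zero**.

The sampler draws the binary reports below according to their masses under the state. It draws rounded coordinates and choices from finite lists uniformly. If the state becomes empty, it returns $f_\omega=0$.

### B. Splitting and Probing

Suppose that the support lies in the ball of radius $M\ge m$, and put $\eta=M^{-10}$. For a state $\nu$, define

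$$G=\operatorname{Cov}\nu+\eta I,\qquad\mathbf z=G^{-1/2}(\mathbf x-\nu(\mathbf x)),\qquad\Phi(\nu)=\log\det G.$$

Then $\operatorname{Cov}\mathbf z\preceq I$ and $\|\mathbf z\|\le M^{O(1)}$. By concavity, a Bayesian update does not increase $\Phi$ in expectation.

For $K\ge1$, call $\nu$ *$K$-regular* if $\operatorname{Var}(\mathbf z^TA\mathbf z)\le K\|A\|_F^2$ for all symmetric $A$. An eigenvalue computation either verifies this or finds a violating $A$.

*Lemma 2 (split):* If $\nu$ is not $K$-regular, one can compute a binary report, given by a quadratic inequality, whose outcomes both have mass at least $M^{-O(1)}$. For $\mathbf x\sim\nu$, the expected decrease of $\Phi$ is $\Omega(K/\log^2M)$ times the entropy of the report.

*Proof:* Take a violating $A$ with $\|A\|_F=1$, and let $\psi$ be $\mathbf z^TA\mathbf z$ minus its mean. We have $\int_0^\infty2\theta\,\nu(|\psi|\ge\theta)\,d\theta>K$ and $|\psi|\le M^{O(1)}$. Hence some set $H=\{\pm\psi\ge\theta\}$ with $\theta\ge1/2$ has $\theta^2\nu(H)=\Omega(K/\log M)$. Since $\nu(\psi)=0$, both $H$ and its complement have mass at least $M^{-O(1)}$. Rename the lighter one $H$, with mass $\rho$. Then

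$$\nu(\psi1_H)^2=\Omega(\rho K/\log M).$$

Let $B_1$ and $B_0$ be the conditional means of $\mathbf z\mathbf z^T+\eta G^{-1}$ on $H$ and on its complement. The corresponding outcome changes $\Phi$ by at most $\log\det B_i$. Also $\rho B_1+(1-\rho)B_0=I$, so $B_0\preceq2I$.

Apply $-\log t\ge1-t$ to the eigenvalues of $B_1$. Apply $-\log t\ge1-t+(1-t)^2/4$, valid on $(0,2]$, to those of $B_0$. The linear terms cancel, so the expected decrease is at least

$$\tfrac14(1-\rho)\|I-B_0\|_F^2\ge\tfrac14\|\rho(B_1-I)\|_F^2\ge\tfrac14\nu(\psi1_H)^2.$$

The entropy is $O(\rho\log M)$. ∎

In a regular state, a noisy copy of the hidden vector reveals its third moments. Let $h$ and $V$ be the mean and variance of $\ell$ under $\nu$. Write $\ell-h=\mathbf u\cdot\mathbf z$, and define

$$T[\mathbf u]=\nu\big((\mathbf u\cdot\mathbf z)\,\mathbf z\mathbf z^T\big),\qquad\mathbf a=\nu\big((\ell-h)\mathbf z\big).$$

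We have $\|\mathbf a\|^2\le V$. Regularity and the Cauchy–Schwarz inequality give

$$\|T[\mathbf e]\|_F\le\sqrt K\,\|\mathbf e\|\quad\text{for every }\mathbf e.\tag{3}$$

Let $\Pi_\lambda$ project onto the eigenspaces of $T[\mathbf u]$ with eigenvalues of absolute value at least $\lambda$.

*Lemma 3 (probe):* Let $\nu$ be $K$-regular, let $\|\mathbf u\|^2\le2/\kappa$, and let $0<\delta\le\lambda/4$. There is a hint followed by a report, costing $O(K\log M/(\kappa\delta^2))$ for every $\mathbf x$, with the following property. For $\mathbf x\sim\nu$, the expected squared change of $h$ is at least

$$\tfrac14\|\Pi_\lambda\mathbf a\|^2-2\delta^2V/\lambda^2-\eta V.$$

*Proof:* The hint is $\hat{\mathbf u}=\mathbf u+\zeta\mathbf g$, where $\mathbf g$ is standard Gaussian and $\zeta^2=\delta^2/(2K\log4m)$. The sampler draws $\zeta\mathbf g$, so the cost is $\|\mathbf u\|^2/(2\zeta^2)$.

Let $\mathbf e_i$ be the basis vectors. By the symmetry of third moments, $\sum_i\|T[\mathbf e_i]\mathbf e\|^2=\|T[\mathbf e]\|_F^2$. Thus (3) gives $\sum_iT[\mathbf e_i]^2\preceq KI$. The matrix Gaussian inequality [18] then yields $\Pr[\|T[\mathbf g]\|\ge t]\le2me^{-t^2/(2K)}$. So with probability at least $1/2$,

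$$\|T[\hat{\mathbf u}]-T[\mathbf u]\|\le\delta.\tag{4}$$

Let $\hat\Pi$ project onto the eigenspaces of $T[\hat{\mathbf u}]$ with eigenvalues of absolute value at least $\lambda/2$. If its rank is at most $32K/(\kappa\lambda^2)$, report $\hat\Pi\mathbf z$ rounded to Euclidean precision $\eta$. This costs $O(\log M)$ per dimension. Otherwise report nothing. Under (4), the rank condition holds by (3) and Weyl's inequality.

Assume (4), and put $X=\Pi_\lambda(I-\hat\Pi)$. Then $\|T[\mathbf u]X-XT[\hat{\mathbf u}]\|\le\delta$, so $\lambda\|X\|\le\delta+\lambda\|X\|/2$. Therefore

$$\|\Pi_\lambda\mathbf a\|\le\|\hat\Pi\mathbf a\|+2\delta\sqrt V/\lambda.$$

If $\mathbf e$ is the unit vector along $\hat\Pi\mathbf a$, then $\mathbf e\cdot\mathbf z$ has variance at most 1, and its covariance with $\ell$ is $\|\hat\Pi\mathbf a\|$. The report determines it to within $\eta$. Hence the new mean of $\ell$ has standard deviation at least $\|\hat\Pi\mathbf a\|-\eta\sqrt V$, and variance at least

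$$\|\hat\Pi\mathbf a\|^2-2\eta V\ge\tfrac12\|\Pi_\lambda\mathbf a\|^2-4\delta^2V/\lambda^2-2\eta V.$$

Since (4) has probability at least $1/2$, the lemma follows. ∎

### C. The Round Trip

Call $(\mu,\ell)$ a *standard pair* if $\mu$ has mean zero and covariance at most $2I$, and $\ell=\mathbf v\cdot\mathbf x$ has variance 1 with $\|\mathbf v\|\le2$. A round trip has a signed length $S$, with $m^{-1/2}\le|S|\le1$, and a tolerance $\kappa\in(0,1/2]$.

Let $M$ be the least integer that bounds both $m/\kappa$ and the radius of the support. Set

$$K=\sqrt m/|S|,\qquad\lambda_0=\kappa^2/|S|.$$

The *levels* are the numbers $\lambda=2^i\lambda_0\le2M$ with $i\ge0$. There are $L=O(\log M)$ of them, and we put $\delta_\lambda^2=\lambda_0\lambda/(16L)$. Let $n=M^{C_0}$ for a sufficiently large absolute constant $C_0$. The budget $\Gamma_0=O_\kappa(|S|\sqrt m\log^3M)$ is fixed in the proof of Lemma 5.

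> **for** $j=1$ to $2n$ **do**
> 1. Split until the state is $K$-regular. Abort as soon as the total charge of all splits exceeds $\Gamma_0$.
> 2. If $V>1/\kappa$, raise a flag and abort.
> 3. Choose at most one level, taking $\lambda$ with probability $16\lambda|S|/n$. If one is chosen, probe with $(\lambda,\delta_\lambda)$.
> 4. Emit a direction with shift $\alpha_j=S/n$ if $j\le n$, and $\alpha_j=-S/n$ otherwise.
>
> **on abort:** if the shifts sum to $s\ne0$, emit one direction with shift $-s$. Stop.

Fig. 1. The round trip

In step 3 we have $\|\mathbf u\|^2=V+\eta\|\mathbf v\|^2\le2/\kappa$, as Lemma 3 requires.

*Lemma 4:* The round trip is admissible, has $M^{O(1)}$ messages, and costs $O_\kappa(|S|\sqrt m\log^3M)$.

*Proof:* The shifts sum to zero, and their absolute values sum to at most $2|S|$. By (1), the directions cost $O(|S|\sqrt m)$. Each split has charge between $M^{-O(1)}$ and $O(\log M)$, so the budget bounds both their number and their cost. The flag costs $O(\log M)$. Level $\lambda$ is probed at most $32\lambda|S|$ times in expectation, so the probes cost

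$$O\Big(\sum_\lambda\frac{\lambda|S|K\log M}{\kappa\delta_\lambda^2}\Big)=O_\kappa(S^2K\log^3M).\qquad∎$$

To follow the state, we use a second law $Q$ on message sequences. Under $Q$, each message is produced from a fresh point drawn from the current state. The exception is a direction with shift $\alpha$, for which the point is drawn from the reweighted distribution $\nu'\propto\nu e^{\alpha\ell}$. By (2), the next state is always the Bayesian posterior of the distribution from which the point was drawn.

Let $\nu_j$, $h_j$ and $V_j$ refer to the state just before the $j$-th direction. Let $Z$ be the product of $\nu_j(e^{\alpha_j\ell})$ over the directions emitted so far. Multiplying the transition densities shows that, at any stopping time,

$$P(\mathbf x,d\omega)=Z\,e^{-s\ell(\mathbf x)}\,\nu(\mathbf x)\,Q(d\omega).\tag{5}$$

Let $U$ be the sum of the squared changes of $h$ over all Bayesian updates so far, excluding the reweightings. In the analysis under $Q$, we freeze all quantities at the moment of an abort, before the corrective direction.

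*Lemma 5:* The following hold under $Q$, with absolute constants.

(a) For stopping times $t\le t'$, the conditional mean of $V_{t'}+U_{t'}/2$ at time $t$ is at most $V_t+U_t/2+O(\kappa)$.

(b) An abort has probability $O(\kappa)$.

(c) Up to errors $O(\kappa)$, we have $\log Z=\sum_j\alpha_jh_j$, and $h-\sum_j\alpha_jV_j$ is a martingale with second moment $\mathbb E_QU$.

*Proof:* Reweighting by $e^{\alpha\ell}$ changes $h$, $V$, $\Phi$ and $\log Z$ by

$$\alpha V,\qquad\alpha\,\mathbf u^TT[\mathbf u]\mathbf u,\qquad\alpha\operatorname{tr}T[\mathbf u],\qquad\alpha h,$$

respectively, with errors $\alpha^2M^{O(1)}$. For large $C_0$, these errors sum to at most $1/M\le\kappa$. Bayesian updates preserve the expectation of $h$, which proves (c).

A probe occurs with probability $|\alpha|M^{O(1)}$. In computing expectations, we may therefore evaluate the changes of $V$ and $\Phi$ at the regular state of step 2, with errors of the same order.

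At that state, $\|T[\mathbf u]\|\le\sqrt{2M}$ by (3), and $\|\mathbf u-\mathbf a\|=\|\eta G^{-1/2}\mathbf v\|\le2\sqrt\eta$. Grouping the eigenvalues by level gives

$$|\mathbf u^TT[\mathbf u]\mathbf u|\le\lambda_0V+\sum_\lambda2\lambda\|\Pi_\lambda\mathbf a\|^2+O(1/M).\tag{6}$$

By the law of total variance, a Bayesian update lowers the expectation of $V+U/2$ by half the expected squared change of $h$. By Lemma 3, step 3 lowers it by at least

$$|\alpha|\Big(\sum_\lambda2\lambda\|\Pi_\lambda\mathbf a\|^2-\lambda_0V-O(1/M)\Big).\tag{7}$$

The sums in (6) and (7) cancel. One iteration thus raises the expectation of $V+U/2$ by at most $|\alpha|(2\lambda_0/\kappa+O(1/M))$, and the total is $O(\kappa)$. The times $t$ and $t'$ can separate step 3 from step 4 in at most two iterations, each contributing only $|\alpha|M^{O(1)}$. This proves (a).

By (a) and Markov's inequality, an abort in step 2 has probability $O(\kappa)$. For step 1, note that $\Phi$ starts below $m\log3$ and stays above $m\log\eta$. At a regular state, $|\operatorname{tr}T[\mathbf u]|\le\sqrt{2mK/\kappa}$, so the reweightings add $O_\kappa(m)$ to $\Phi$ in expectation. By Lemma 2, the expected total charge of the splits is $O_\kappa(m\log^3M/K)$, whatever the budget. Taking $\Gamma_0$ to be this bound divided by $\kappa$ proves (b). ∎

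Let $h^*$ be the largest value of $|h|$ so far. Lemma 5 and Doob's inequality give the first bound below. The second follows from (5) and Jensen's inequality:

$$\mathbb E_Qh^*=O(1),\qquad P(d\omega)\ge e^{-3|S|h^*-O(\kappa)}\,Q(d\omega).\tag{8}$$

### D. Convergence

We now show that the spread of $\ell$ can be reduced whenever many points crowd near $\ell=0$. The reduction is cheaper when few points are responsible for the spread.

*Theorem 1:* For every $\varepsilon\in(0,1)$ there are $\gamma,c>0$ with the following property. Let $\ell$ have standard deviation $\sigma>0$ under a finitely supported $\mu$ on $\mathbb R^m$. Suppose that $\mu(|\ell|\le\gamma\sigma)\ge\varepsilon$, and put $q=\mu(|\ell|\ge\sigma/20)$. Then there is an admissible channel of cost

$$O_\varepsilon\big((1+\sqrt{qm})\log^3m\big)$$

whose posterior standard deviation $\sigma'$ satisfies $\mathbb E_P\sigma'\le(1-c)\sigma$. Its sampler depends only on $\mu$ and $\varepsilon$.

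*Proof:* We first treat a standard pair, with the crowded value at some $b\in\mathbb R$. Let

$$q'=\max\{1/m,\ \mu(|\ell-b|\ge0.1)\}.$$

We claim that there are $\gamma_1>0$ and $c_1\in(0,1/20]$, depending only on $\varepsilon$, such that if $\mu(|\ell-b|\le\gamma_1)\ge\varepsilon/2$, then some round trip with $|S|=O(\sqrt{q'})$ has $\mathbb E_P\sigma'\le1-c_1$. Its parameters come from a list of size $O_\varepsilon(\log m)$, with $\kappa$ bounded below in terms of $\varepsilon$. Let $q_0$ be a small absolute constant.

*Case 1: $q'\le q_0$.* Write $g=\ell-b$ and $\tau=0.1/\sqrt{q'}$. From $|b|\le0.1+\sqrt{q'(1+b^2)}$ we get $|b|\le0.2$. Also $\mu(g^21_{|g|\le\tau})\le0.02$. By symmetry, assume that the upper tail contributes at least as much to $\mu(g^2)$ as the lower one. Then

$$\mu(g^21_{g\le\tau})\le0.53.$$

Take for $S$ a power of two in $[C_1\sqrt{q'},2C_1\sqrt{q'}]$. Let $\mathcal E$ be the event that the trip reaches its turning point $s=S$ without aborting, with $h^*\le A$ and $V\le A$ there. By Lemma 5 and (8), a small absolute $\kappa$ and a large absolute $A$ give $Q(\mathcal E)\ge0.97$.

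At the turning point, the true posterior is $\pi\propto\nu e^{-Sg}$. On $\mathcal E$, Jensen's inequality gives

$$\pi(g^21_{g>\tau})\le\frac{e^{-S\tau}\nu(g^2)}{\nu(e^{-Sg})}\le e^{-C_1/10}\big(A+(A+1)^2\big)e^{A+1}.$$

Choose $C_1\ge1$ to make this at most $0.01$. Then choose $q_0$ so small that $S\le1$ and (8) gives $P(\mathcal E)\ge0.96$. Since $\pi$ averages to $\mu$, we have $\mathbb E_P[\pi(g^2)1_{\mathcal E}]\le0.54$. The return trip can only lower the expected posterior standard deviation. By Cauchy–Schwarz,

$$\mathbb E_P\sigma'\le\sqrt{0.54}+\sqrt{0.04}<0.95.$$

*Case 2: $q'>q_0$.* Every $|S|\le1$ is now $O(\sqrt{q'})$. Enumerate the rational pairs $(S,\kappa)$ with $3/4\le|S|\le1$ and $0<\kappa\le1/2$.

Suppose that the claim fails. Then for every $i$ there are a standard pair, in some dimension, and a number $b_i$, such that $\mu(|\ell-b_i|\le1/i)\ge\varepsilon/2$ and each of the first $i$ round trips has $\mathbb E_P\sigma'>1-1/i$. The laws of $\ell$ have mean 0 and variance 1, and the $b_i$ are bounded by Chebyshev's inequality. Along a subsequence, these laws converge weakly to a law with an atom. We show that the limit is Gaussian, which is a contradiction.

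Fix $(S,\kappa)$ and let $i$ be large. Since $\mathbb E_P\sigma'^2\le1$, we have $\mathbb E_P(\sigma'-1)^2\le2/i$. Without an abort, the final $V$ equals $\sigma'^2$. On the event $h^*\le1/\kappa$, (8) bounds $Q$ by a multiple of $P$ that does not depend on $i$. Together with Lemma 5(b), this gives

$$Q[V_{\rm end}\ge1-\kappa]\ge1-O(\kappa).$$

Lemma 5(a) now yields $\mathbb E_QU_{\rm end}=O(\kappa)$. For every stopping time $t$, it also shows that $\mathbb E_QV_t\le1+O(\kappa)$, and that $V_t+O(\kappa)$ is at least the conditional mean of $V_{\rm end}$. Hence $\mathbb E_Q|V_t-1|=O(\kappa)$. By Lemma 5(c) and Doob's inequality,

$$\mathbb E_Q\sup|h-s|=O(\sqrt\kappa).$$

Stop at the turning point, at an abort, or when $|h-s|>\kappa^{1/4}$, whichever comes first. At this time $\log Z=s^2/2+O(\kappa^{1/4})$. Except with $Q$-probability $O(\kappa^{1/4})$, we also have $s=S$ and $|h|\le2$.

For $r\ge1$, let $\chi$ be a continuous function into $[0,1]$ that equals 1 on $[-r,r]$ and vanishes outside $[-r-1,r+1]$. By (5) and Chebyshev's inequality,

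$$\mu\big(\chi(\ell)e^{S\ell}\big)=\mathbb E_Q\Big[Z\,\nu\big(\chi(\ell)e^{(S-s)\ell}\big)\Big]=e^{S^2/2}+O(e^r\kappa^{1/4})+O(r^{-2}).$$

Let $i\to\infty$, then $\kappa\to0$, then $r\to\infty$. The Laplace transform of the limit law equals $e^{S^2/2}$ for all rational $S$ with $3/4\le|S|\le1$. It is therefore analytic on the strip $|\operatorname{Re}S|<1$, and equals $e^{S^2/2}$ there. So the limit is standard Gaussian, and the claim is proved.

*General $\mu$.* Whiten $\mu$ on its affine hull. Put $\xi=\min\{\varepsilon/2,c_1^2/4\}$, and report whether $\|\mathbf x\|^2\le m/\xi$. If not, stop. This outcome has probability at most $\xi$, and contributes at most $\sqrt\xi\,\sigma$ to $\mathbb E_P\sigma'$.

Otherwise, let $\sigma_1$ be the conditional standard deviation of $\ell$. If $\sigma_1<\sigma/2$, stop. If $\sigma_1\ge\sigma/2$, then centering and dividing $\ell$ by $\sigma_1$ gives a standard pair. With $\gamma=\gamma_1/2$, it satisfies the hypothesis of the claim, with $q'\le\max\{1/m,2q\}$ and $M=O_\varepsilon(m)$. One hint says whether to stop or which round trip to run. Lemma 4 bounds the cost, and $c=c_1/2$ works. ∎

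## IV. Learning Guarantees

From now on, $\varepsilon$ and $k$ are fixed. Hidden constants may depend on them, except in error terms written $O(\varepsilon)$ or $O(k\varepsilon)$.

### A. Building the Ensemble

An admissible channel *resolves* $\ell$ at margin $R$ if there are polynomials $p_\omega$ of degree $O(\sqrt m)$, bounded by 1 on the posterior support, such that

$$\mathbb E_P\big[\,|p_\omega(\mathbf x)-\operatorname{sign}\ell(\mathbf x)|\;1_{|\ell(\mathbf x)|\ge R}\big]=O(\varepsilon).$$

All our samplers run in time polynomial in $m$ and the size of the support. Each $f_\omega$ is the exponential of a quadratic function, restricted by $m^{O(1)}$ quadratic inequalities, and is thus defined on all of $\mathbb R^m$. The learning algorithm is shown in Fig. 2.

> 1. Draw $N$ examples, and let $\mu$ be the empirical distribution of their inputs.
> 2. Independently for $i=1,\dots,N_0$, run the sampler $k$ times in succession, starting from $\mu$, to obtain $f_{\omega_i}$.
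> 3. Among the functions $H=\sum_if_{\omega_i}p_i$ with $\deg p_i=O(\sqrt m)$, minimize the training average of $|y-H(\mathbf x)|$ to within $\varepsilon$.
> 4. Return $\operatorname{sign}(H-\theta)$, where $\theta$ minimizes the training 0/1 loss.

Fig. 2. The learning algorithm

*Lemma 6:* Suppose that, for every distribution on the training inputs, such a sampler has channels of cost at most $\Gamma$ that resolve every normalized perceptron at margin $R$. Then the algorithm in Fig. 2 runs in time $\exp(O(\Gamma+\sqrt m\log m))$. With probability at least $0.9$, its test error is at most $\inf_FE_R(F)+O(k\varepsilon)$, where $F$ ranges over $k$-networks.

*Proof:* Fix a nearly optimal $F$, and let $\hat E$ be its empirical margin error. Resolve its perceptrons one after another. Substitute the $k$ polynomials into the multilinear extension of its Boolean function. On $[-1,1]^k$, this extension is bounded by 1 and is 1-Lipschitz in each argument. We obtain polynomials $p_\omega$ with $\mathbb E|y-p_\omega(\mathbf x)|\le2\hat E+O(k\varepsilon)$.

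Take $N_0$ from Lemma 1 for the cost $k\Gamma$. By Markov's inequality, with probability $0.95$ some $H$ in step 3 has average loss at most $2\hat E+O(k\varepsilon)$. Step 3 takes time polynomial in its size, for example by orthonormalizing the features and using subgradient descent. A uniformly random $\theta\in[-1,1]$ misclassifies an example with probability at most $|y-H(\mathbf x)|/2$. The best $\theta$ therefore has training error at most $\hat E+O(k\varepsilon)$.

A class with $d$ real parameters, evaluated by $t$ arithmetic operations, comparisons and exponentials, has VC dimension $O(d^2t^2)$ [19, Theorem 8.14]. Here $d$ and $t$ are at most $N_0\exp(O(\sqrt m\log m))$, independently of $N$. Taking $N$ polynomial in this bound ensures, with probability $0.95$, that all training errors and $\hat E$ are within $\varepsilon$ of their population values. ∎

It remains to build resolving channels. With $\gamma$ from Theorem 1, call a posterior $\nu$ *settled* if the standard deviation $\sigma$ of $\ell$ is zero, or if $\nu(|\ell|\le\gamma\sigma)<\varepsilon$.

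A settled posterior is resolved by one more report. If $\sigma=0$, a constant polynomial suffices. Otherwise, report whether the whitened point has squared norm at most $m/\varepsilon$. If it does not, which has probability at most $\varepsilon$, take $p_\omega=0$. If it does, then $|\ell-h|\le\sigma\sqrt{m/\varepsilon}$. So either $\ell$ has constant sign, or $|\ell|\le2\sigma\sqrt{m/\varepsilon}$.

For $0<a<1$, some polynomial of degree $O(a^{-1}\log(1/\varepsilon))$ is bounded by 1 on $[-1,1]$ and is within $\varepsilon$ of $\operatorname{sign}t$ for $a\le|t|\le1$ [20]. Applying it to the rescaled $\ell$, with $a=\frac\gamma2\sqrt{\varepsilon/m}$, gives degree $O(\sqrt m)$ and error $O(\varepsilon)$.

### B. Perceptrons with a Margin

*Theorem 2:* Fix $\varepsilon>0$ and $k\ge1$, and let $2^{-m}\le R\le1/2$. There is a randomized algorithm with time and sample size

$$\exp\Big(O\big(\sqrt{m\log(1/R)}\,\log^4m\big)\Big)$$

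that, for every distribution on $\mathbb R^m\times\{-1,1\}$, returns with probability at least $0.9$ a classifier of test error at most $\inf_FE_R(F)+\varepsilon$. The infimum is over all $k$-networks of normalized perceptrons.

*Proof:* Let $|\ell|\le1$ on the support. Run at most $J=O(\log(1/R))$ rounds. In each round, if the posterior is settled, raise a flag and finish as above. Otherwise apply Theorem 1, and call the round *active*. If no round settles, take $p_\omega=0$.

Let $\sigma_j$ and $q_j$ be the quantities of Theorem 1 in round $j$, and set both to zero if that round is not active. The conditional mean of $\sigma_{j+1}$ is at most $(1-c)\sigma_j$. In an active round, Chebyshev's inequality gives $|h|\le(\gamma+\varepsilon^{-1/2})\sigma_j$. Hence the posterior mean of $|\ell|$ is $O(\sigma_j)$. By Markov's inequality,

$$P[\text{round }J\text{ is active and }|\ell(\mathbf x)|\ge R]=O\big((1-c)^J/R\big)\le\varepsilon.$$

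So the channel resolves $\ell$.

To bound the cost, say that $\mathbf x$ is *exposed* in an active round $j$ if $|\ell(\mathbf x)|\ge\sigma_j/20$. Conditioning on the messages before round $j$, the same argument gives, for $i>j$,

$$P[\mathbf x\text{ is exposed in round }j\text{ and round }i\text{ is active}]=O\big((1-c)^{i-j}\big).$$

Take $i-j$ to be a large multiple of $\log J$, and sum over $j$. Except with probability $1/J$, the active rounds end within $O(\log J)$ rounds of the first exposure. The expected number of exposures is $\sum_j\mathbb E_Pq_j$, so

$$\sum_j\mathbb E_Pq_j=O(\log J).\tag{9}$$

By Theorem 1 and Cauchy–Schwarz, the total cost is $O\big((J+\sqrt{mJ\log J})\log^3m\big)$. Since $J=O(m)$, the result follows from Lemma 6 after rescaling $\varepsilon$. ∎

### C. Integer Features with Arbitrary Weights

With integer features the margin can be smaller than $2^{-m}$, and Theorem 2 gives no saving. The difficulty is a long sequence of rounds with very small $q$. We replace those rounds by splits, whose total cost is limited by the integer lattice.

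*Theorem 3:* Fix $\varepsilon>0$ and $k\ge1$, and let $1\le B\le m$. Suppose that the inputs lie in $\mathbb Z^m\cap[-2^B,2^B]^m$. There is a randomized algorithm with time and sample size

$$\exp\big(O(m^{2/3}B^{1/3}\log^4m)\big)$$

that, for every distribution of such inputs and their labels, returns with probability at least $0.9$ a classifier of test error at most $\min_F\Pr[F(\mathbf x)\ne y]+\varepsilon$. The minimum is over all $k$-networks, with no restriction on the weights.

*Proof:* By Cramer's rule, every perceptron on this grid has an equivalent one with $R\le|\ell|\le1$ on the whole grid, where $\log(1/R)=O(m(B+\log m))$. It suffices to resolve such an $\ell$. We use $J=O(\log(1/R))$ rounds and put $K=(mB^2)^{1/3}\le m$.

*Cleaning.* We use the outlier removal theorem of [16]. For every distribution on this grid and every $\delta>0$, there is a set $X$ of mass at least $1-\delta$ such that

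$$\max_Xg^2\le\beta_0\,\mathbb E[g^21_X]\quad\text{for all affine }g,$$

where $\beta_0$ is polynomial in $m$, $B$ and $1/\delta$. This property is closed under unions. The largest such subset of the support can thus be found by repeatedly deleting violating points. By maximality, it is the intersection of the support with a possibly flat ellipsoid.

Take $\delta=\varepsilon/J$ and $M=\max\{m,\beta_0,J/\varepsilon\}=m^{O(1)}$. The distribution conditioned on $X$ is *clean*, meaning that its whitened support lies in the ball of radius $M$.

*A round.* Each round has four steps.

1. Report whether $\mathbf x\in X$, and give up if not. Let $\bar\sigma$ be the standard deviation of $\ell$ in the clean state.
2. In the whitened coordinates of the clean state, split until the state is $K$-regular. Give up after $M^{C_2}$ splits.
3. If the state is settled, raise a flag and finish.
4. If the current standard deviation $\sigma$ is at least $\bar\sigma/2$, raise a second flag and apply Theorem 1.

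By Lemma 2, step 2 uses $M^{O(1)}$ splits in expectation. For a large constant $C_2$, the total probability of giving up is therefore $O(\varepsilon)$. In that event, or if no round settles, take $p_\omega=0$.

Set standard deviations to zero after stopping. The next value of $\bar\sigma$ has conditional mean at most

$$(1-c)\,\mathbb E\sigma+c\bar\sigma/2\le(1-c/2)\bar\sigma.$$

The proof of Theorem 2 now applies to the unsettled states in step 3. It shows that $\ell$ is resolved and that (9) holds.

*Cost of step 4.* When Theorem 1 is applied, $\|\mathbf u\|^2=\sigma^2+\eta\bar\sigma^2\le2\sigma^2$. Regularity with $A=\mathbf u\mathbf u^T$ gives $\nu((\ell-h)^4)\le(4K+1)\sigma^4$, and hence $\nu(\ell^4)=O(K)\,\nu(\ell^2)^2$. By the Paley–Zygmund inequality, $q=\Omega(1/K)$. Therefore $1+\sqrt{qm}=O(q\sqrt{mK})$. By (9), step 4 costs $O(\sqrt{mK}\log^4m)$ in total. Steps 1 and 3 cost $O(\log m)$.

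*Cost of step 2.* For a state $\nu$, let $W$ be the range of its covariance, of dimension $r$. Let $\Delta$ be the covolume of the lattice $W\cap\mathbb Z^m$. Define

$$\Psi(\nu)=\log\frac{\det(\operatorname{Cov}\nu|_W)}{\Delta^2}+r\log\frac{4M^2}{\eta}.$$

The first ratio is unchanged when an invertible linear map is applied to both the state and the lattice. In the original coordinates $\Delta\ge1$, so $\Psi\le O(m(B+\log M))$.

Let $\nu$ be clean, and pass to its whitened coordinates on $W$. Differences of support points are lattice vectors of length at most $2M$, and they span $W$. Thus $\Delta\le(2M)^r$ and $\Psi(\nu)\ge0$.

Let $\nu'$ be any later state, with corresponding $W'$, $r'$ and $\Delta'$. Extending its lattice by $r-r'$ such differences gives $\Delta\le(2M)^{r-r'}\Delta'$. Therefore

$$\Psi(\nu')-\Psi(\nu)\le\log\det(\operatorname{Cov}\nu'|_{W'})+(r-r')\log\eta\le\Phi(\nu'),\tag{10}$$

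where $\Phi$ is computed in these $r$ coordinates.

Track $\Psi$ from one clean state to the next. If the process stops in between, at a state $\nu'$, assign it the terminal value $\Psi(\nu)+\Phi(\nu')\ge m\log\eta$. Within a round, $\Phi$ starts at $r\log(1+\eta)$, and admissible channels do not increase its expectation. By (10), the expected decreases of $\Phi$ in step 2 sum over all rounds to at most

$$O(m(B+\log M))+Jm\eta=O(mB\log m).$$

By Lemma 2, step 2 costs $O(mB\log^3m/K)$ in total.

Our choice of $K$ makes both $\sqrt{mK}$ and $mB/K$ equal to $m^{2/3}B^{1/3}$. Lemma 6, with $\varepsilon$ rescaled, completes the proof. ∎

## V. Conclusion

We have shown that an ensemble built by label-free random search matches the best margin-$R$ perceptron, to any fixed accuracy and under any distribution, in time $\exp(\tilde O(\sqrt{m\log(1/R)}))$. On Boolean inputs, it matches the best perceptron of any margin in time $\exp(\tilde O(m^{2/3}))$. Both results rest on Theorem 1, which turns a crowd of points near the hyperplane into a refinement of the data that is cheap to guess.

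The results are asymptotic, and the output is an ensemble rather than one perceptron. The constants in Theorem 1 come from a compactness argument, so we obtain no rate for $\varepsilon$ tending to zero. We also prove no matching lower bound. It would be interesting to make the dependence on $\varepsilon$ explicit, and to decide whether the exponent $\tilde O(\sqrt m)$ can be reached for real inputs with no margin.

## References

[1] L. Li and H.-T. Lin, "Optimizing 0/1 loss for perceptrons by random coordinate descent," in *Proc. IJCNN*, 2007.

[2] V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise," *SIAM Journal on Computing*, vol. 39, 2009.

[3] A. Munteanu, S. Omlor, and J. M. Phillips, "Hardness of high-dimensional linear classification," arXiv:2603.19061, 2026.

[4] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. STOC*, 2016.

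[5] S. Tiegel, "Hardness of agnostically learning halfspaces from worst-case lattice problems," in *Proc. COLT*, 2023.

[6] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, "Agnostically learning halfspaces," *SIAM Journal on Computing*, vol. 37, 2008.

[7] I. Diakonikolas, D. M. Kane, and L. Ren, "Faster algorithms for agnostically learning disjunctions and their implications," in *Proc. COLT*, 2025.

[8] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM Journal on Computing*, vol. 40, 2011.

[9] J. Alman, S. Patel, and R. A. Servedio, "Learning functions of halfspaces," arXiv:2603.08700, 2026.

[10] "Subexponential-time agnostic learning of halfspace compositions," arXiv:2612.42369.

[11] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. STOC*, 2017.

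[12] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geometric and Functional Analysis*, vol. 23, 2013.

[13] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Transactions on Information Theory*, vol. 68, 2022.

[14] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *Proc. FOCS*, 2016.

[15] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[16] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *Journal of Computer and System Sciences*, vol. 68, 2004.

[17] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Annals of Applied Probability*, vol. 28, 2018.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

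[19] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[20] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola, "Bounded independence fools halfspaces," *SIAM Journal on Computing*, vol. 39, 2010.
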